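# Dominant Subspaces Can Be Slower Than Random Ones: Convergence Exponents of Low-Rank Zeroth-Order Descent on Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank zeroth-order (ZO) methods such as AHZO aim to replace random perturbation subspaces with the dominant singular subspace of the gradient. We determine what reaching this goal would guarantee. We consider noiseless $L$-smooth convex losses, exact directional derivatives, and error bounds in terms of the initial distance to a minimizer. In this setting, freshly drawn random subspaces give error $O(1/T)$ after $T$ steps.

We prove that subspaces whose cosine with the gradient is at least $\varepsilon<1$ guarantee only the rate $T^{-\varepsilon}$, even when every gradient has rank one. We then prove that the exact dominant subspace guarantees only $T^{-1/3}$. For fixed subspace rank, both lower bounds hold up to logarithmic factors, in dimension polylogarithmic in $T$, for every step size up to $1/L$. Upper bounds approach both exponents as the step size becomes small. Shrinking the iterates toward their initialization restores the rate $1/T$.

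## 1 Introduction

ZO optimization fine-tunes large language models using forward passes alone [2]. To reduce the variance of its gradient estimates, LOZO [3] and SubZero [4] perturb each weight matrix inside a random low-rank subspace. Such a subspace captures only a small part of the gradient.

Fang et al. [1] therefore regard the span of the gradient's top left singular vectors as the optimal subspace. Their method, AHZO, estimates it from an average of historical ZO gradients and adds a few random exploration directions. In their nonconvex analysis, a larger alignment cosine gives a smaller residual term. They conclude that alignment improves on random subspaces.

We ask how far this approach can go if subspace identification is free. Alignment gives a larger guaranteed decrease in each step. However, a projected gradient step can lower a convex loss while moving away from the minimizer. Random projections cancel this motion in expectation. Projections that depend on the gradient can sustain it, and the accumulated motion changes the exponent of convergence.

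Our contributions concern noiseless smooth convex losses and exact directional derivatives:

- **The alignment is the exponent.** Over all subspace rules with alignment at least $\varepsilon$, the worst-case exponent for small steps is exactly $\varepsilon$ (Theorem 1).
- **Perfect identification has exponent $1/3$.** This is the worst-case small-step exponent when the exact dominant subspace is used at every step (Theorem 2). The lower bound also allows short refresh periods and, given enough rows, AHZO's exploration directions.
- **Random subspaces can be polynomially faster.** For fixed rank and step sizes up to $1/L$, there are losses on which dominant subspaces need $\widetilde\Omega(\Delta^{-3})$ steps to reach error $\Delta$, while random subspaces need $\widetilde O(\Delta^{-1})$ (Corollary 1).

## 2 Related Work

**Low-rank Subspace Training.** GaLore [5] projects first-order gradients onto their dominant subspace. He et al. [6] showed that it can fail to converge under gradient noise, and proved convergence to stationarity without noise. Experiments in [7] generally favor dominant subspaces over random ones. Other work [8, 9] finds that stochastic updates in the top Hessian eigenspace can fail to reduce the loss. Our examples need no gradient noise. The $O(1/T)$ rate of random subspaces is standard [18, 19].

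**Greedy Methods.** Selecting the dominant subspace is a greedy rule. For strongly convex losses, greedy coordinate selection has a guarantee at least as good as uniform selection [10]. Without strong convexity, the usual $O(1/T)$ bound involves the radius of the initial sublevel set, which can be far larger than the initial distance.

DeVore and Temlyakov [11] analyzed matching pursuit without such a radius. Temlyakov [12] extended their argument to smooth convex functions and obtained exponents approaching $1/3$. Our Theorem 2(a) adapts that argument to the ZO estimator. The closest lower bound we know is due to Klusowski and Siegel [13]. They found the sharp exponent for matching pursuit over general dictionaries, about $0.36$ for the squared error. Theorem 2(b) shows that $1/3$ is sharp for convex losses. It does so in polylogarithmic dimension, which makes the separation from random selection possible. The shrinkage in Proposition 2 comes from relaxed greedy algorithms [14, 15].

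**Inexact Descent Directions.** Relative gradient errors have been analyzed for strongly convex losses [16], and for convex losses with bounds on the gradient norm in terms of the initial loss gap [17]. We are not aware of an earlier result that determines the exponent in terms of the initial distance.

## 3 Preliminaries

### 3.1 Low-rank ZO Descent

Let $F:\mathbb R^{m\times n}\to\mathbb R$ be the loss, and write $G_t=\nabla F(W_t)$. We study the update of [1] in the limit of zero perturbation radius:

$$
W_{t+1}=W_t-\eta\,\langle G_t,Z_t\rangle Z_t,\qquad Z_t=U_tV_t^\top. \tag{1}
$$

The basis $U_t\in\mathbb R^{m\times r}$ has orthonormal columns. After it is chosen, $V_t\in\mathbb R^{n\times r}$ is drawn with independent standard Gaussian entries. With $P_t=U_tU_t^\top$, the Gaussian moment formulas give

$$
\mathbb E_{V_t}\big[\langle G_t,Z_t\rangle Z_t\big]=P_tG_t,\qquad
\mathbb E_{V_t}\big\|\langle G_t,Z_t\rangle Z_t\big\|_F^2=(nr+2)\|P_tG_t\|_F^2. \tag{2}
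$$

For a run of $T\ge1$ steps, put

$$
\tau=L\eta T,\qquad h=L\eta(nr+2),\qquad \beta=1-h/2,\qquad \Lambda=\log(eT),
$$

where $L$ is the smoothness constant. Thus $\tau$ is the elapsed time and $h$ is the normalized step size. The step-size condition in [1] implies $h<1/4$.

### 3.2 Subspace Rules

We compare three ways to choose $U_t$.

- **Random.** Each $U_t$ is uniform and independent of the past.
- **$\varepsilon$-aligned.** Any rule satisfying $\mathbb E\|P_tG_t\|_F^2\ge\varepsilon^2\,\mathbb E\|G_t\|_F^2$ at every step.
- **Dominant.** The basis is refreshed every $\nu$ steps. Its first $p$ columns, $1\le p\le r$, are the exact top left singular vectors of the current gradient. The other $r-p$ columns form a uniform frame in their orthogonal complement.

The dominant rule is AHZO with perfect exploitation. For $p=r$ and $\nu=1$, it uses the optimal subspace of [1] at every step.

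## 4 Methods

### 4.1 The Limitations of One-Step Alignment

Convexity gives $\|G_t\|_F\ge (F(W_t)-F(W^\star))/\|W_t-W^\star\|_F$ for a minimizer $W^\star$. Alignment therefore yields the rate $1/T$ as long as the distance to $W^\star$ stays bounded. Our two constructions make this distance grow polynomially. Each is a smoothed maximum of linear functions, a standard form for lower bounds [22], and each has a minimizer at the origin.

### 4.2 Escape along a Gaussian Spiral

Fix $\alpha\in(0,1)$, and set $b=(1-\alpha)/2$ and $\lambda=(1+\alpha)/2$. Let $\psi(u)\in L^2(\mathbb R)$ be the function

$$
y\mapsto \pi^{-1/4}\exp\!\big(-(y-\sqrt{2b\lambda}\,u)^2/2\big).
$$

Then $\langle\psi(s),\psi(u)\rangle=e^{-b\lambda(u-s)^2/2}$. In particular, $\psi$ is a unit vector, $\psi'\perp\psi$, and $\|\psi'\|^2=b\lambda$. Define a path and its intended gradients by

$$
z(u)=e^{bu}\psi(u),\qquad g(u)=e^{-\lambda u}\big(\psi(u)-\psi'(u)/b\big).
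$$

Direct computation gives

$$
\|z'(u)\|=\sqrt b\,e^{bu},\qquad \|g(u)\|=e^{-\lambda u}/\sqrt b,\qquad \langle g(u),z'(u)\rangle=-\alpha e^{-\alpha u}, \tag{3}
$$

and

$$
\langle g(s),z(u)\rangle=e^{-\alpha u}\Phi(u-s),\qquad \Phi(v)=e^{-b\lambda v^2/2}(1-\lambda v)e^{\lambda v}. \tag{4}
$$

Since $\Phi\le\Phi(0)=1$, the vector $g(u)$ is a subgradient of $\sup_s\langle g(s),\cdot\rangle$ at $z(u)$. By (3), the path has cosine exactly $\alpha$ with $-g(u)$. Reaching $z(u)$ takes time of order $e^u$, and the loss there is $e^{-\alpha u}$.

### 4.3 Escape along a Staircase

Under the dominant rule, the loss itself must select the bad directions. For small $\delta,\gamma>0$, we use coordinates $0,\dots,K$ and the slopes

$$
g_k=\gamma_k\big(\underbrace{1,\dots,1}_{k},\,-(1+\delta),\,-1,\dots,-1\big),\qquad \gamma_k=\gamma(1-2\delta)^k,\qquad 1\le k\le K. \tag{5}
$$

The iterate starts at $e_0$, so lowering coordinate $0$ would solve the problem. While $g_k$ is active, however, coordinate $k$ has a slightly larger derivative in absolute value. The method raises that coordinate until $g_{k+1}$ takes over.

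Each stage multiplies the $\ell_1$ norm of the iterate by about $e^\delta$, the loss by about $e^{-\delta}$, and the duration of a stage by about $e^{3\delta}$. This produces the exponent $1/3$.

## 5 Convergence Analysis

**Assumption 1 (Smoothness and convexity).** The loss $F$ is convex, and $\nabla F$ is $L$-Lipschitz in the Frobenius norm.

**Assumption 2 (Bounded initial distance).** There is a minimizer $W^\star$ with $\|W_0-W^\star\|_F\le R$.

All losses below satisfy both assumptions. Write $F^\star=F(W^\star)$ and $\Delta_t=\mathbb EF(W_t)-F^\star$. The proofs are in Appendix A.

**Theorem 1 (Aligned subspaces).** *Fix $\varepsilon\in(0,1)$.*

*(a) If $h\le1$, every $\varepsilon$-aligned rule satisfies*

$$
\Delta_T\le LR^2\,(1+\varepsilon\tau/4)^{-\varepsilon\beta}.
$$

*(b) There are $c,C>0$, depending only on $\varepsilon$, with the following property. For all $T,r,n$ and $m\ge r+C\Lambda^2$, there is a loss whose gradients have rank at most one such that, for every $\eta\le1/L$, some rule satisfies $\|P_tG_t\|_F\ge\varepsilon\|G_t\|_F$ at every step and, with probability at least $1/2$,*

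$$
\min_{t\le T}F(W_t)-F^\star\ge c\,LR^2\,\Lambda^{-3}(1+\tau)^{-\varepsilon}.
$$

**Remark 1.** When $h\le1/\Lambda$, the two bounds agree up to a factor $O_\varepsilon(\Lambda^3)$. For rank-one gradients, the alignment in part (b) is the cosine between the subspace and the top singular vector, as in [1]. No analysis that uses only this cosine can prove an exponent larger than $\varepsilon$.

**Theorem 2 (Exact dominant subspaces).**

*(a) If $p=r$, $\nu=1$ and $h\le1$, the dominant rule satisfies*

$$
\Delta_T\le LR^2\Big(1+\frac{r\tau}{2m}\Big)^{-\beta/3}.
$$

*(b) There are absolute constants $c,C>0$ with the following property. Suppose that*

$$
n\ge Cp\Lambda^2,\qquad m\ge Cp\Lambda^2+C(r-p)\Lambda^{11}.
$$

*There is a loss, with gradients of rank at most $Cp\Lambda^2$ and with $\operatorname{rank}(W_0-W^\star)=p$, such that for every $\eta,\nu$ with $L\eta\nu\le1$, the dominant rule satisfies, with probability at least $1/2$,*

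$$
\min_{t\le T}F(W_t)-F^\star\ge \frac{c\,LR^2}{\Lambda^{5}(1+\tau)^{1/3}},\qquad
\min_{t\le T}\|G_t\|_F\ge \frac{c\,LR}{\Lambda^{5}(1+\tau)^{2/3}}.
$$

**Remark 2.** For $p=r$, $\nu=1$, $h\le1/\Lambda$ and polylogarithmic $m/r$, the two loss bounds agree up to logarithmic factors. Under the step-size condition of [1], the restriction $L\eta\nu\le1$ holds for every period $\nu\le4(nr+2)$.

For comparison, we record the standard guarantee for random subspaces.

**Proposition 1 (Random subspaces).** *If $h\le1$, the random rule satisfies*

$$
\Delta_T\le\frac mr\cdot\frac{LR^2}{\tau},\qquad
\min_{t\le T}\mathbb E\|G_t\|_F^2\le 8\Big(\frac mr\cdot\frac{LR}{\tau}\Big)^2.
$$

Taking $m=n=\lceil Cr\Lambda^2\rceil$ in Theorem 2(b) and Proposition 1 gives the separation.

**Corollary 1 (Comparison with random subspaces).** *For every $T$ and $r$, there is a loss on square matrices of order $O(r\Lambda^2)$ with both of the following properties.*

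- *The dominant rule with $p=r$, $\nu=1$ and any $\eta\le1/L$ has $\Delta_T=\Omega(LR^2\Lambda^{-5}T^{-1/3})$.*
- *The random rule with $h=1$ has $\Delta_T=O(LR^2r^2\Lambda^4T^{-1})$.*

**Remark 3 (First-order methods).** Setting $\xi_t^2=1$ and $\zeta^t=0$ in the proof of Theorem 2(b) gives the same lower bound for $W_{t+1}=W_t-\eta P_tG_t$ with $p=r$. It also gives it for Gauss–Southwell coordinate descent in $O(\Lambda^2)$ variables. In these deterministic versions, ties are resolved in favor of either tied block or coordinate.

The slowdown can be removed without changing the subspace rule.

**Proposition 2 (Anchoring).** *At step $t$, first replace $W_t$ by $Y_t=W_0+\frac{t}{t+2}(W_t-W_0)$, and then apply (1) at $Y_t$. If $h\le1$ and the rule is $\varepsilon$-aligned with $\nabla F(Y_t)$, then*

$$
\Delta_T\le \frac{2LR^2}{\varepsilon^2\tau}.
$$

The exact top-$r$ subspace always has $\varepsilon^2\ge r/m$. With anchoring, its loss bound is therefore at most twice that of Proposition 1, and it improves as the gradient spectrum concentrates.

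## 6 Conclusion

For small-step low-rank ZO descent on smooth convex losses, alignment $\varepsilon$ gives worst-case exponent $\varepsilon$, and the exact dominant subspace gives exponent $1/3$. Fresh random subspaces achieve exponent $1$, although their alignment is only $\sqrt{r/m}$. Better subspace identification alone therefore cannot yield a guarantee that improves on random subspaces throughout this class. Anchoring the iterates restores the rate $1/T$.

## A Convergence Analysis

### A.1 Lemmas

Define

$$
c_t=\big(\mathbb E\|P_tG_t\|_F^2\big)^{1/2},\qquad
Q_t=\mathbb E\|W_t-W^\star\|_F^2+\frac{h}{L\beta}\Delta_t,\qquad
u_t=\frac{\Delta_t}{LR^2}.
$$

**Lemma 1 (One-step bounds).** *If $h\le1$, then $u_0\le1/2$, $Q_0\le2R^2$, and*

$$
\Delta_{t+1}\le\Delta_t-\beta\eta c_t^2,\qquad
Q_{t+1}\le Q_t-2\eta\,\mathbb E\langle P_tG_t,W_t-W^\star\rangle.
$$

*Proof.* Smoothness gives $\Delta_0\le LR^2/2$, and $h/\beta\le2$. The descent inequality follows from smoothness and (2). Expanding $\mathbb E\|W_{t+1}-W^\star\|_F^2$ produces the quadratic term $(h/L)\eta c_t^2$. By the descent inequality, this term is at most $\frac{h}{L\beta}(\Delta_t-\Delta_{t+1})$. ∎

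**Lemma 2 (A form of Buzano's inequality [20]).** *In a real Hilbert space,*

$$
-2\langle d,x\rangle\langle g,x\rangle\le\big(\|d\|\|g\|-\langle d,g\rangle\big)\|x\|^2.
$$

*Proof.* Take $\|x\|=1$. The vector $g-2\langle g,x\rangle x$ has norm $\|g\|$. Apply Cauchy–Schwarz to its inner product with $d$. ∎

**Lemma 3 (Scalar recursion).** *Let $a,s>0$. If $0\le u_0\le1$ and $0\le u_{t+1}\le u_t-au_t^{1+s}$, then $u_T\le(1+saT)^{-1/s}$.*

*Proof.* While the sequence is positive, $u_{t+1}^{-s}\ge u_t^{-s}(1-au_t^s)^{-s}\ge u_t^{-s}+sa$. ∎

We also use the following standard properties of the Moreau envelope [21].

**Lemma 4 (Smoothing).** *For finitely many vectors $g_k$, let*

$$
\phi(x)=\max\{0,\max_k\langle g_k,x\rangle\},\qquad f(x)=\min_y\big\{\phi(y)+\tfrac12\|x-y\|^2\big\}.
$$

*Then $f$ is convex and $1$-smooth, with $\min f=f(0)=0$. The gradient $\nabla f(x)$ is the unique vector $g$ satisfying $g\in\partial\phi(x-g)$, and $f(x)\ge\phi(x-\nabla f(x))$.*

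Here $\partial\phi(y)$ is the convex hull of the slopes, possibly including $0$, that attain the maximum at $y$. We call $f$ the envelope of the $g_k$.

### A.2 Upper Bounds

In the first two proofs we may assume $\Delta_t>0$ for all $t\le T$, since $\Delta_t$ is nonincreasing.

**Proof of Theorem 1(a).** Work in the Hilbert space of square-integrable random matrices. Set $d=P_tG_t$, $g=G_t$ and $x=W_t-W^\star$. Then

$$
\langle d,g\rangle=\|d\|^2=c_t^2,\qquad \|g\|\le c_t/\varepsilon,\qquad \langle g,x\rangle\ge\Delta_t,\qquad \|x\|^2\le Q_t.
$$

Lemma 2 gives $-2\langle d,x\rangle\le(1/\varepsilon-1)c_t^2Q_t/\Delta_t$. (When $\langle d,x\rangle\ge0$, this is immediate.)

Put $\kappa=(1/\varepsilon-1)/\beta$ and $w=1-\Delta_{t+1}/\Delta_t$. Lemma 1 yields $Q_{t+1}\le(1+\kappa w)Q_t$. Since $(1+\kappa w)(1-w)^\kappa\le1$, the product $Q_tu_t^\kappa$ is nonincreasing. Hence $Q_t\le2R^2u_t^{-\kappa}$.

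Cauchy–Schwarz gives $c_t\ge\varepsilon\Delta_t/\sqrt{Q_t}$. Therefore

$$
u_{t+1}\le u_t-\tfrac12\beta\varepsilon^2L\eta\,u_t^{2+\kappa}.
$$

Apply Lemma 3, using $1/\varepsilon\le1+\kappa\le1/(\varepsilon\beta)$ and $\beta\ge1/2$. ∎

**Proof of Theorem 2(a).** We use the potential of [11, 12]. Write

$$
W_t=W_0-\eta\sum_{s<t}P_sG_s-M_t.
$$

By (2) and Lemma 1, $M_t$ is a martingale with $\mathbb E\|M_t\|_F^2\le \frac hL\eta\sum_{s<t}c_s^2\le R^2$.

Since $P_t$ is the dominant projection,

$$
\|G_t\|_F\le\sqrt{m/r}\,\|P_tG_t\|_F,\qquad
|\langle G_t,P_sG_s\rangle|\le\|P_tG_t\|_F\|P_sG_s\|_F.
$$

Convexity and Cauchy–Schwarz now give $\Delta_t\le c_tB_t$, where $B_t=2R\sqrt{m/r}+\eta\sum_{s<t}c_s$.

With $w=\eta c_t/B_t$, we have $u_{t+1}\le(1-\beta w)u_t$ and $B_{t+1}=(1+w)B_t$. Thus $u_tB_t^\beta$ is nonincreasing, and $B_t\le B_0u_t^{-1/\beta}$. It follows that

$$
u_{t+1}\le u_t-\frac{\beta L\eta r}{4m}\,u_t^{2+2/\beta}.
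$$

Apply Lemma 3 with $s=1+2/\beta\in[2/\beta,3/\beta]$. ∎

**Proof of Proposition 1.** Here $P_t$ is independent of $W_t$, and $\mathbb EP_t=(r/m)I$. Lemma 1 and convexity give $Q_{t+1}\le Q_t-2\eta(r/m)\Delta_t$. Summing and using the monotonicity of $\Delta_t$ proves the first bound.

For the second, sum $\beta\eta(r/m)\mathbb E\|G_t\|_F^2\le\Delta_t-\Delta_{t+1}$ over $\lceil T/2\rceil\le t\le T$. Then apply the first bound at time $\lceil T/2\rceil$. ∎

**Proof of Proposition 2.** Put $w=2/(t+2)$, and define $G_t$ and $c_t$ at $Y_t$. Combining the tangent inequalities at $Y_t$ for $W_t$ and $W^\star$ gives

$$
F(Y_t)\le(1-w)F(W_t)+wF^\star+w\langle G_t,W_0-W^\star\rangle.
$$

With $A=R^2/(\beta\eta\varepsilon^2)$, the descent inequality then yields

$$
\Delta_{t+1}\le(1-w)\Delta_t+\frac{wRc_t}{\varepsilon}-\beta\eta c_t^2\le\frac{t}{t+2}\Delta_t+\frac{A}{(t+2)^2}.
$$

By induction, $\Delta_t\le A/(t+1)$ for $t\ge1$. ∎

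### A.3 Lower Bound for Aligned Subspaces

In both lower bounds, rescale so that $L=R=1$. Then $\tau=\eta T\le T$, and $\log(1+\tau)\le\Lambda$. For standard Gaussians $\xi_0,\dots,\xi_{T-1}$, a union bound gives

$$
\Pr\big[\max_t\xi_t^2>4\Lambda\big]\le Te^{-2\Lambda}\le e^{-2}. \tag{6}
$$

**Proof of Theorem 1(b).** All implied constants depend only on $\varepsilon$. Use the spiral of Section 4.2 with

$$
\alpha=\varepsilon+\frac{1-\varepsilon}{2\Lambda},\qquad
\delta=\frac{\delta_0}{\Lambda},\qquad
\theta=\frac{b\delta^2}{300\Lambda},\qquad
K=\lceil\Lambda/\delta\rceil+1,
$$

where $\delta_0=\delta_0(\varepsilon)>0$ is sufficiently small. Note that $b\ge(1-\varepsilon)/4$ and $\lambda\ge\max\{\alpha,1/2\}$.

Define vertices $z_k=z(k\delta)$ for $0\le k\le K$. For $0\le k<K$, define slopes $g_k=\theta\,g((k+\frac12)\delta)$ and put $\gamma_k=\|g_k\|$. These vectors span a space of dimension $O(\Lambda^2)$. Let $f$ be the envelope of the $g_k$ on this space. Let $\mathcal T_k$ be the convex set of points within distance $16\Lambda\gamma_k$ of the segment $[z_k,z_{k+1}]$.

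**1) The gradient near a segment.** We claim that every $x\in\mathcal T_k$ satisfies

$$
\nabla f(x)\in\operatorname{conv}\{g_j:|j-k|\le1\},\qquad f(x)\ge\tfrac14\theta e^{-\alpha k\delta}. \tag{7}
$$

The function $\max\{\Phi,0\}$ is nondecreasing on the negative axis and nonincreasing on the positive axis. Also, $\Phi(v)=1-\lambda v^2/2+O(|v|^3)$ near zero. Hence $\Phi(\pm\delta/2)-\Phi(v)\ge\delta^2/3$ whenever $|v|\ge3\delta/2$.

Apply (4) at both endpoints of the segment. By linearity, for $z\in[z_k,z_{k+1}]$ and $|j-k|\ge2$,

$$
\langle g_k-g_j,z\rangle\ge\tfrac14\theta\delta^2e^{-\alpha k\delta},\qquad
\langle g_k,z\rangle\ge\tfrac12\theta e^{-\alpha k\delta}.
$$

Let $\bar g$ be the gradient at $x$ of the envelope of only the slopes with $|j-k|\le1$. Then $\|\bar g\|\le2\gamma_k$, so $y=x-\bar g$ is within $18\Lambda\gamma_k$ of a point $z$ on the segment. For every $j$,

$$
|\langle g_j,y-z\rangle|\le18\Lambda\gamma_0\gamma_k\le\frac{18\Lambda\theta^2}{b}e^{-\lambda k\delta}\le\tfrac1{16}\theta\delta^2e^{-\alpha k\delta}.
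$$

Thus neither $0$ nor any slope with $|j-k|\ge2$ is active at $y$. Lemma 4 gives $\nabla f(x)=\bar g$ and $f(x)\ge\langle g_k,y\rangle$, which proves (7).

**2) The loss and the rule.** Place the domain of $f$ in the first $m-r$ entries of the first column of $W$, and let $F$ apply $f$ to that component $x$. Every gradient of $F$ has rank at most one. Start at $x^0=z_0$, with all other entries zero. This point is at distance $1$ from the minimizer $0$.

Let the first column of $U_t$ be a unit vector $d$ in the domain of $f$, and place its other columns in unused rows. Then (1) becomes

$$
x^{t+1}=x^t-\eta\,\xi_t^2\langle\nabla f(x^t),d\rangle d,
$$

where $\xi_t$ is standard Gaussian.

The rule proceeds in stages. If stage $k$ starts at $s_k$, it uses

$$
d_k=\frac{z_{k+1}-s_k}{\|z_{k+1}-s_k\|}
$$

until the iterate reaches or passes $z_{k+1}$. If some $\xi_t^2$ exceeds $4\Lambda$, the rule uses the exact gradient direction from then on, so alignment is preserved. It remains to analyze the steps before this happens.

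**3) Alignment.** Suppose inductively that $\|s_k-z_k\|\le16\Lambda\gamma_k$, which is at most $\delta^2$. Put $u=(k+\frac12)\delta$. We have $\|z''(v)\|=O(e^{bv})$ and $\|g'(v)\|=O(e^{-\lambda v})$. Consequently, $d_k$ is within $O(\delta)$ of $z'(u)/\|z'(u)\|$. By (7), the normalized gradient on $\mathcal T_k$ is within $O(\delta)$ of $g(u)/\|g(u)\|$.

For small enough $\delta_0$, (3) therefore gives

$$
\langle-\nabla f(x),d_k\rangle\ge(\alpha-O(\delta))\|\nabla f(x)\|\ge\varepsilon\|\nabla f(x)\|\qquad(x\in\mathcal T_k).
$$

Each step moves forward along $d_k$ by at most $8\Lambda\eta\gamma_k$. The iterate stays in $\mathcal T_k$ and overshoots $z_{k+1}$ by at most $8\Lambda\gamma_k\le16\Lambda\gamma_{k+1}$. This closes the induction.

**4) Duration.** Completing stage $k$ requires a displacement of at least $\frac12\delta\sqrt b\,e^{bk\delta}$. Within $T$ steps of that stage, the displacement is at most

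$$
8\Lambda\tau\gamma_k\le\tfrac1{30}\delta^2\sqrt b\,\tau e^{-\lambda k\delta}.
$$

Since $b+\lambda=1$, stage $k^\star=\lceil\log(1+\tau)/\delta\rceil\le K-1$ is never completed. By (6) and (7), with probability at least $1-e^{-2}$, all iterates have loss at least

$$
\tfrac14\theta e^{-\alpha k^\star\delta}=\Omega\big(\Lambda^{-3}(1+\tau)^{-\alpha}\big).
$$

Finally, $(\alpha-\varepsilon)\log(1+\tau)\le1/2$, so we may replace $\alpha$ by $\varepsilon$. ∎

### A.4 Lower Bound for Exact Dominant Subspaces

**Proof of Theorem 2(b).** Set

$$
\delta=\frac1{100\Lambda},\quad
K=\Big\lceil\frac{\Lambda}{3\delta}\Big\rceil+1,\quad
\rho=\frac{\delta^2}{100},\quad
\gamma=\frac{\rho}{4(K+1)},\quad
\theta=\frac1{36\Lambda}.
$$

Let $f$ be the envelope of the slopes (5), and put $\gamma_0=\gamma$. Everywhere, $\|\nabla f\|_1\le\rho/2$ and $\|\nabla f\|_\infty\le2\gamma$.

Choose $K+1$ disjoint diagonal blocks of size $p$. Let $E_j$ equal $I_p/\sqrt p$ on block $j$ and zero elsewhere. Define

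$$
F(W)=\theta f(x),\qquad x_j=\langle E_j,W\rangle,\qquad W_0=E_0,\qquad W^\star=0.
$$

The $E_j$ are orthonormal, so both assumptions hold. The gradient is $\theta\sum_j\partial_jf(x)E_j$, which gives the rank bound.

The top-$p$ left singular subspace is spanned by the rows of the block $i$ that maximizes $|\partial_if(x)|$. For now, resolve ties in favor of a block. Step 5 shows that this convention is immaterial. The update (1) becomes

$$
x^{t+1}=x^t-\theta\eta\,\langle\nabla f(x^t),z^t\rangle z^t,\qquad z^t=\xi_te_i+\zeta^t, \tag{8}
$$

where $i$ is the block selected at the last refresh. Here $\xi_t$ is standard Gaussian, and $\zeta^t$ comes from the exploration columns.

Put $a_t=\theta\eta|\partial_if(x^t)|\in[0,1]$. We compare $x^t$ with the coordinatewise nondecreasing sequence

$$
y^0=e_0,\qquad y^{t+1}=y^t+a_t\xi_t^2e_i.
$$

**1) A good event.** With probability at least $1/2$, the following hold throughout the run:

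$$
\xi_t^2\le4\Lambda,\qquad
\sum_{s<t}a_s\le4\|y^t\|_1,\qquad
\|\zeta^t\|_1\le\bar\zeta:=\frac{\rho}{120\sqrt\Lambda}. \tag{9}
$$

The first bound fails with probability at most $e^{-2}$, by (6).

For the second, note that $\mathbb Ee^{-a\xi^2}=(1+2a)^{-1/2}\le e^{-a/2}$ for $a\in[0,1]$. Hence $\exp\sum_{s<t}a_s(\frac12-\xi_s^2)$ is a nonnegative supermartingale. It stays below $e^2$ except with probability $e^{-2}$. In that case $\sum_{s<t}a_s\le2(\|y^t\|_1-1)+4\le4\|y^t\|_1$.

The third bound is trivial if $p=r$. Otherwise put $\sigma=(r-p)/(m-p)$. Given the exploration frame, $\zeta_i^t=0$, and each other $\zeta_j^t$ is a centered Gaussian. Its variance $v$ is an average of variables with law $\mathrm{Beta}(\frac{r-p}2,\frac{m-r}2)$. By Jensen's inequality,

$$
\mathbb Ev^l\le\prod_{s<l}\frac{r-p+2s}{m-p+2s}\le(2l-1)!!\,\sigma^l.
$$

It follows that $\mathbb Ee^{\pm\zeta_j^t/(2\sqrt\sigma)}=\mathbb Ee^{v/(8\sigma)}\le(3/4)^{-1/2}$, and so $\Pr[|\zeta_j^t|>2\sqrt\sigma\,s]\le3e^{-s}$. Take $s=\log(30T(K+1))$. Except with probability $1/10$, every $\|\zeta^t\|_1$ is $O(\sqrt\sigma\Lambda^3)$. Since $\bar\zeta$ is of order $\Lambda^{-5/2}$, the hypothesis on $m$ gives the third bound.

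The total failure probability is below $1/2$. Assume (9) from now on.

**2) The gradient near a staircase.** Write $S_j=y_0+\dots+y_j$ and $S=S_K$. For $0\le k<K$, call $y$ a *$k$-staircase* if $y\ge0$, $y_0=1$, $y_j=0$ for $j>k+1$, and:

- (i) $y_{k+1}\le\frac23\delta S_k$;
- (ii) $y_j\ge\frac12\delta S_{j-1}$ for $1\le j\le k$;
- (iii) $(2-\delta)y_j-2\delta S_{j-1}\ge-2\rho S_j$ whenever $1\le j\le k$ and $y_{j+1}>0$.

For $1\le j<k$, conditions (ii) and (iii) give $(2-\delta+2\rho)S_j\ge(2+\delta)S_{j-1}$. Thus $S_j\ge(1+\delta)S_{j-1}$, and

$$
S_k\ge(1+\delta)^{k-1}. \tag{10}
$$

We claim that if $y$ is a $k$-staircase and $\|x-y\|_1\le\rho S/2$, then

$$
\nabla f(x)\in\operatorname{conv}\{g_k,g_{k+1}\},\qquad f(x)\ge\tfrac12\gamma_{k+1}S. \tag{11}
$$

For $k=0$, the first assertion means $\nabla f(x)=g_1$.

To prove this, define for $1\le j<K$ the linear form

$$
N_j(y)=\frac{\langle g_{j+1}-g_j,y\rangle}{\gamma_j}
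=-2\delta S_{j-1}+(2-\delta)y_j+(\delta+2\delta^2)y_{j+1}+2\delta\sum_{l>j+1}y_l.
$$

For $j<k$, condition (ii) gives $S-S_j\ge\delta S/3$. Condition (iii) then gives $N_j(y)\ge(\delta^2/3-2\rho)S$. For $j>k$, condition (i) gives $N_j(y)\le-\delta S/2$.

The point $x^-=x-\nabla f(x)$ satisfies $\|x^--y\|_1\le\rho S$. Hence

$$
|N_j(x^-)-N_j(y)|\le2\rho S, \tag{12}
$$

and these signs persist at $x^-$. The sequence $\langle g_j,x^-\rangle$ therefore increases strictly up to $j=k$ and decreases strictly from $j=k+1$. Also, (i) gives $\langle g_{k+1},x^-\rangle\ge\gamma_{k+1}S/2>0$. Lemma 4 proves (11).

Now write $\nabla f(x)=(1-w)g_k+wg_{k+1}$ and $\bar\gamma=(1-w)\gamma_k+w\gamma_{k+1}$, with $w=1$ if $k=0$. Coordinates other than $k$ and $k+1$ have absolute value $\bar\gamma$. The remaining two are

$$
\partial_kf=-(1-w)(1+\delta)\gamma_k+w\gamma_{k+1}\le\bar\gamma,\qquad
\partial_{k+1}f=-\bar\gamma-\delta w\gamma_{k+1}.
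$$

The largest absolute value exceeds $\bar\gamma$. Thus the selected coordinate is $k$ or $k+1$, and its derivative is negative. If $k=0$, it is coordinate $1$. If $k\ge1$, coordinate $k+1$ is selected only when $w>0$, which forces $N_k(x^-)\ge0$.

**3) The iterates stay near a staircase.** Start in stage $k=0$. At each refresh, advance to stage $k+1$ if $y_{k+1}\ge\delta S_k/2$. This turns a $k$-staircase into a $(k+1)$-staircase. Step 4 shows that the stage never exceeds $K-1$.

We prove by induction that, in stage $k$, the vector $y^t$ is a $k$-staircase and $\|x^t-y^t\|_1\le\rho\|y^t\|_1/2$.

Let $\Gamma$ be the value of $\|\nabla f\|_\infty$ at the start of a period. By (8) and (9),

$$
\|x^{t+1}-x^t\|_1\le9\Lambda\theta\eta\|\nabla f(x^t)\|_\infty.
$$

Since $\eta\nu\le1$ and $f$ is $1$-smooth, induction within the period shows that the iterate moves by at most $18\Lambda\theta\Gamma=\Gamma/2$. Throughout the period,

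$$
\partial_if(x^t)\le-\Gamma/2,\qquad \|\nabla f(x^t)\|_\infty\le3\Gamma/2.
$$

In particular, the $\xi_t^2$ term of (8) equals the increment of $y^t$, and $\theta\eta\|\nabla f(x^t)\|_\infty\le3a_t$. The other terms of (8) have $\ell_1$ norm at most $3a_t(2|\xi_t|\bar\zeta+\bar\zeta^2)\le15\sqrt\Lambda\,\bar\zeta a_t$. Summing and using (9),

$$
\|x^t-y^t\|_1\le60\sqrt\Lambda\,\bar\zeta\,\|y^t\|_1=\tfrac12\rho\|y^t\|_1.
$$

It remains to check (i)–(iii). A period increases only $y_k$ or only $y_{k+1}$, by at most $6\Lambda\theta\Gamma\le\rho$.

- Increasing $y_k$ preserves all three conditions.
- Increasing $y_{k+1}$ preserves (i), because the period starts with $y_{k+1}<\delta S_k/2$. It does not affect (ii).
- Suppose $k\ge1$ and coordinate $k+1$ is selected while $y_{k+1}=0$. Then $N_k(x^-)\ge0$, so (12) gives $N_k(y)\ge-2\rho S_k$. This is condition (iii) for $j=k$.

The induction is complete.

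**4) Duration.** Stage $k$ starts with $y_{k+1}=0$. By (10), completing it requires $y_{k+1}\ge\frac\delta4(1+\delta)^k$. During this stage $\|\nabla f\|_\infty\le2\gamma_k$, so

$$
y_{k+1}\le8\Lambda\theta\tau\gamma_k\le\tfrac\delta4\,\tau(1-2\delta)^k.
$$

Since $(1+\delta)/(1-2\delta)\ge e^{3\delta}$, the stage

$$
k^\star=\Big\lceil\frac{\log(1+\tau)}{3\delta}\Big\rceil\le K-1
$$

is never completed. By (10) and (11), every iterate therefore satisfies

$$
F(W_t)\ge\frac{\theta\gamma}{3}\big[(1-2\delta)(1+\delta)\big]^{k^\star}\ge\frac{\theta\gamma}{3}e^{-k^\star(\delta+4\delta^2)}
$$

and

$$
\|G_t\|_F\ge\theta\gamma_{k^\star+1}\ge\theta\gamma\,e^{-(k^\star+1)(2\delta+4\delta^2)}.
$$

We have $\theta\gamma=\Omega(\Lambda^{-5})$, $k^\star\delta\le\frac13\log(1+\tau)+\delta$, and $k^\star\delta^2=O(1)$. Both claimed bounds follow.

**5) Ties.** There is no tie at time $0$. By Step 2, a later tie can occur only between coordinates $k$ and $k+1$, at a single value $w\in(0,1)$. Both slopes are then active, so $N_k(x^t)$ must equal a constant determined by $k$.

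Condition on the past and on $\zeta^{t-1}$. By (8), $N_k(x^t)$ is a quadratic polynomial in $\xi_{t-1}$. Its leading coefficient is nonzero, because $a_{t-1}>0$ and every coefficient of $N_k$ is nonzero. Hence, on the good event, ties occur with probability zero. ∎

## B Limitations

These are worst-case results, and we report no experiments. The hard losses depend on the horizon $T$, and their constants and logarithmic factors are not optimized. They do not contradict the empirical gains reported in [1].

Theorem 1(b) uses a specially chosen aligned rule. Theorem 2(b) uses the exact dominant subspace in place of AHZO's historical estimate, on a loss whose leading gradient singular values are nearly equal. Neither lower bound covers momentum, weight decay, or unrestricted line search.

The upper and lower exponents coincide only for small steps. We leave open the sharp exponents at a fixed normalized step size. We also leave open the sharp exponent when the exact dominant subspace captures a prescribed fraction of the gradient energy.
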